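\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1. }}{\hfill$\Box$\medskip}
\newcommand{\E}{{\rm E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Frobenius Term\\ of a Stochastic HJB Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the drift and noise of an infinite horizon optimal control problem vanish at the origin, its HJB equation has a regular singular point there, and Krener has shown how to compute a formal power series solution. We ask what the indicial root of this singular point is, and whether the series represents the optimal cost. We assume smooth data with global derivative bounds, a coercive Lagrangian, a quadratically bounded optimal cost and a solvable Riccati equation. The noise may be degenerate and may depend on the control. The relevant root is the number $p_*>2$ at which the moment Lyapunov exponent of the linearized closed loop reaches the discount factor. Below degree $p_*$ the series exists and is the Taylor expansion of the optimal cost. If $p_*$ is finite and not an integer then, after an arbitrarily small change of the Lagrangian, there is no Taylor expansion of higher order. If $p_*$ is finite and the linearized closed loop is irreducible, we identify the next term. It is a multiple of the $p_*$-th power of a norm, with a coefficient that the Taylor series of the data do not determine, except in a resonant case where a logarithm appears.
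\end{abstract}

\section{Nonlinear Regulator with Noise Vanishing at the Origin}

Take the problem of minimizing
\[
J(x^0,u)=\E\int_0^\infty e^{-\alpha t}\,l(x,u)\,dt
\]
subject to
\[
dx=f(x,u)\,dt+\sum_{k=1}^r\gamma_k(x,u)\,dw_k,\qquad x(0)=x^0 .
\]
Here $x\in\RR^n$, $u\in\RR^m$ and $\alpha\ge0$. Controls are progressively measurable for the Brownian motion $w$, with $\E\int_0^T|u|^2dt<\infty$ for all $T$. The optimal cost is $\pi(x^0)=\inf_uJ(x^0,u)$. The linear parts of $f$ and $\gamma_k$ are $Fx+Gu$ and $C_kx+D_ku$, and the quadratic part of $l$ is $\frac12(x'Qx+2x'Su+u'Ru)$. With
\[
H[\psi](x,u)=l(x,u)-\alpha\psi+\psi_xf(x,u)+\frac12\sum_k\gamma_k'(x,u)\,\psi_{xx}\,\gamma_k(x,u),
\]
the stochastic Hamilton-Jacobi-Bellman equation (SHJB) is $\min_uH[\pi]=0$. Its terms of degree two give the Stochastic Algebraic Riccati Equation (SARE), which we write with all its cross terms,
\begin{align*}
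0&=-\alpha P+PF+F'P+Q+\sum_kC_k'PC_k-K'\hat RK,\\
K&=-\hat R^{-1}\Big(G'P+S'+\sum_kD_k'PC_k\Big),\qquad \hat R=R+\sum_kD_k'PD_k .
\end{align*}
All our theorems and lemmas are under the following standing assumptions, in which $c,C$ are positive constants.
\begin{itemize}
\item $f$ and $\gamma_k$ are $C^\infty$, vanish at $(0,0)$ and have bounded first and second derivatives.
\item $l$ is $C^\infty$ with bounded second derivatives, $l(0,0)=0$ and $l\ge c(|x|^2+|u|^2)$.
\item $\pi(x)\le C|x|^2$ for all $x$.
\item SARE has a solution $P\ge0$.
\end{itemize}

Krener \cite{Kr18} observed that SHJB has a regular singular point at the origin and used this to extend the power series method of Al'brekht \cite{Al61}. A discrete time version is in \cite{Kr19}. Call a polynomial $\Pi=\frac12x'Px+O(|x|^3)$ a \emph{series solution to degree $N$} if
\[
\min_uH[\Pi](x,u)=O(|x|^{N+1}).
\]
Its \emph{series feedback} is the Taylor polynomial of degree $N-1$ of the minimizing $u$. Put $A_0=F+GK$ and $A_k=C_k+D_kK$. The homogeneous terms of $\Pi$ are found in succession by inverting
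\[
\cL\psi=-\alpha\psi+\psi_xA_0x+\frac12\sum_{k=1}^rx'A_k'\,\psi_{xx}\,A_kx .
\]

Without noise this computation is justified to all degrees by the work of Lukes \cite{Lu69}. See \cite{BKP} for an infinite dimensional extension. With noise it has, as far as we know, remained formal, and there is a reason for doubt. At a regular singular point of an ordinary differential equation, Frobenius theory gives solutions $|x|^p$ times a power series, where $p$ is a root of the indicial equation. The boundary conditions decide which solutions are present. What is the indicial equation of SHJB, and does the optimal cost contain a Frobenius term?

Let $\Phi_t$ be the fundamental matrix of the linearized closed loop,
\[
d\Phi=A_0\Phi\,dt+\sum_{k=1}^rA_k\Phi\,dw_k,\qquad\Phi_0=I,
\]
and define
\[
\Lambda(p)=\lim_{t\to\infty}\frac1t\log\E\|\Phi_t\|^p,\qquad p_*=\sup\{p\ge2:\Lambda(p)<\alpha\}.
\]
The indicial equation that matters is $\Lambda(p)=\alpha$. We shall see that $p_*>2$, and that $p_*$ is finite as soon as one of $A_1,\ldots,A_r$ has nonzero trace.

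\begin{theorem}\label{T1}
For each integer $N$ with $2\le N<p_*$ there is a series solution to degree $N$, and its terms of degree at most $N$ are unique. If $\Pi$ is a series solution to any degree $N\ge2$, and if $2<p<p_*$ and $p\le N+1$, then
\[
\pi(x)=\Pi(x)+O(|x|^p).
\]
The same expansion holds for the cost of using the series feedback until the state leaves a small enough ball and then continuing at bounded cost.
\end{theorem}

Now let $p_*$ be finite and $N=\lfloor p_*\rfloor$. Fix a $C^\infty$ function $\chi(x)=O(|x|^{N+1})$ that has bounded second derivatives and is positive for $x\ne0$. It may be analytic, like $|x|^{2N}/(1+|x|^{2N})$, or have zero Taylor series, like $e^{-1/|x|^2}$. For $\xi\ge0$ let $\pi_\xi$ be the optimal cost for the Lagrangian $l+\xi\chi$. Since $\chi\le Cl$, these problems satisfy the standing assumptions. They all have the same series solutions to degree $N$.

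\begin{theorem}\label{T2}
Suppose $p_*<\infty$ and $\Pi$ is a series solution to degree $N=\lfloor p_*\rfloor$. There is at most one $\xi\ge0$ such that $\pi_\xi-\Pi=O(|x|^p)$ for some $p>p_*$. If $p_*$ is not an integer then, for all $\xi$ with at most one exception, $\pi_\xi$ is not $C^{N+1}$ in any neighborhood of the origin.
\end{theorem}

The exception is needed, since $\xi=0$ may be a linear quadratic problem.

These two theorems place no nondegeneracy condition on the noise. For the third, call the closed loop \emph{irreducible} if for every $x\ne0$ and every nonempty open $O\subset\RR^n$ there is a $t$ with $\Pr(\Phi_tx\in O)>0$. By the support theorem \cite{SV72} this is approximate controllability, from every nonzero state, of
\begin{equation}\label{bil}
\dot x=\Big(A_0-\frac12\sum_{k=1}^rA_k^2+\sum_{k=1}^r\omega_k(t)A_k\Big)x .
\end{equation}
It holds if $n\ge2$ and $A_1,\ldots,A_r$ generate the Lie algebra of all $n\times n$ matrices, which is generic when $r\ge2$. It also holds for the pendulum of \cite{Kr18}, whose diffusion matrix has rank one.

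\begin{theorem}\label{T3}
Suppose $p_*<\infty$ and the closed loop is irreducible. There is a norm $\|\cdot\|_*$ on $\RR^n$, unique up to a factor, such that $\phi(x)=\|x\|_*^{p_*}$ is a $C^2$ solution of $\cL\phi=0$.

(a) Suppose $\Pi$ is a series solution to degree $\lfloor p_*\rfloor$. One exists whenever $p_*$ is not an even integer. Then for every $\xi\ge0$, as $x\to0$,
\[
\pi_\xi(x)=\Pi(x)+b(\xi)\,\|x\|_*^{p_*}+o(|x|^{p_*}).
\]
The function $b$ is concave, strictly increasing and unbounded.

(b) Suppose there is no such series solution, and let $\Pi$ be one to degree $p_*-1$. Then for some $b\ne0$,
\[
\pi(x)=\Pi(x)+(b+o(1))\,\|x\|_*^{p_*}\log(1/|x|).
\]
\end{theorem}

So the exponent and shape of the Frobenius term are fixed by SARE, but its coefficient in (a) cannot be found from the Taylor series of the data. The intuition is that a trajectory starting at $x$ reaches unit distance with discounted probability of order $|x|^{p_*}$, and pays the costs it meets there.

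For systems without control that intuition is classical. The moment Lyapunov exponent $\Lambda$ is studied in \cite{AOP86}, and homogeneous Lyapunov functions are in Khasminskii's book \cite{Kh12}. Baxendale and Stroock \cite{BS88} and Arnold and Khasminskii \cite{AK95} relate the root of $\Lambda$ to escape probabilities under nondegeneracy conditions. Exact power laws for products of random matrices are due to Kesten \cite{Ke73} and to Guivarc'h and Le Page \cite{GL16}. We use Goldie's idea \cite{Go91} of showing that an unknown function satisfies a renewal equation up to a small error. What is new here is the treatment of the minimization. SHJB is fully nonlinear and degenerate, and $\pi$ is not known to be differentiable away from the origin, so the equation cannot simply be linearized. We do this through dynamic programming in Lemmas \ref{Lhol2} and \ref{Llin}. We do not study the terms that follow the first Frobenius term.

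\section{Scalar Example}

The following problem can be solved in closed form. Its Lagrangian grows faster than our assumptions allow, so we verify it directly. Minimize
\[
\E\int_0^\infty\Big(x^2+\frac12u^2+\frac12x^8\Big)dt\qquad\mbox{subject to}\qquad dx=u\,dt+x\,dw .
\]
Then $P=2$, $K=-2$, $\Lambda(p)=p(p-5)/2$ and $p_*=5$. SHJB is
\[
x^2\psi_{xx}-\psi_x^2+2x^2+x^8=0 .
\]
Substitution shows that it has the two solutions
\[
\psi_1=x^2+\frac{|x|^5}5,\qquad
\psi_2=x^2-\int_0^xy^4\tanh\frac{y^3}3\,dy=x^2-\frac{x^8}{24}+\cdots
\]
Since $\cL x^d=\Lambda(d)x^d$, the only even formal solution with $P=2$ is the Taylor series of $\psi_2$. It converges near the origin, and it predicts that adding $x^8/2$ to the Lagrangian lowers the cost.

The optimal cost is $\psi_1$. As $\psi_1$ is nonnegative and proper, Ito's formula shows that the feedback $u=-(\psi_1)_x$ costs at most $\psi_1$. For any control of finite cost, $\E\int_0^\infty(\psi_1)_x^2\,dt$ and $\E\sup_{s\le t}x(s)^2$ are finite, so $\int x(\psi_1)_x\,dw$ is a martingale. Hence $\psi_1(x^0)\le J(x^0,u)+\E\psi_1(x(t))$. The last term tends to zero along a sequence because $\psi_1\le C(x^2+x^8)$.

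A second scalar problem shows that the strict inequality $N<p_*$ is needed for uniqueness. Take $F=-1/2$, $Q=1/4$, $G=C_1=R=1$ and $D_1=S=\alpha=0$. Then $P=1/2$, $A_0=-1$, $A_1=1$, $p_*=3$ and $\cL x^3=0$. These data satisfy the invertibility condition of Lemma 3.1 of \cite{Kr18}, so that lemma needs a stronger hypothesis. We do not use it.

\section{Homogeneous Functions for the Linearized Closed Loop}

From now on $c,C$ are positive constants that may change from line to line. Put
\[
T_t\psi(x)=e^{-\alpha t}\,\E\,\psi(\Phi_tx).
\]
For $p\ge2$ let $\cH_p$ be the space of $C^2$ functions that are positively homogeneous of degree $p$. The semigroup $T_t$ preserves $\cH_p$, and on it $\partial_tT_t=T_t\cL=\cL T_t$ by Ito's formula.

SARE gives $\cL(x'Px)\le-c|x|^2$. At a null vector of $P$ the left side would be nonnegative, so $P>0$, and therefore $\Lambda(2)<\alpha$. By H\"older's inequality $\Lambda$ is convex. Thus $p_*>2$ and $\Lambda<\alpha$ on $[2,p_*)$. If $p_*$ is finite then $\Lambda(p_*)=\alpha$ and $\Lambda>\alpha$ beyond it. Submultiplicativity gives $\E\|\Phi_t\|^p\ge e^{t\Lambda(p)}$ for all $t$. Finally $\|\Phi_t\|^n\ge\det\Phi_t$ and $\log\det\Phi_t$ is Gaussian, so
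\begin{equation}\label{det}
\Lambda(p)\ge\frac pn\Big(\tr A_0-\frac12\sum_{k=1}^r\tr A_k^2\Big)+\frac{p^2}{2n^2}\sum_{k=1}^r(\tr A_k)^2 .
\end{equation}

Irreducibility will be used only through the following maximum principle, which is immediate from the definition. A continuous $\psi\ge0$ that satisfies $T_t\psi=\psi$ for all $t$ and vanishes at some $x\ne0$ is identically zero.

Part (a) of the next lemma is classical \cite{Kh12}. Part (c) has discrete time counterparts in \cite{Pr97,GL16}, and the comparison of norms in the proof of (b) also appears in \cite{GL16}.

\begin{lemma}\label{Lhom}
(a) If $2<p<p_*$ there is a $W\in\cH_p$, positive for $x\ne0$, with $\cL W=-|x|^p$.

(b) For all but at most $n$ values of $q>p_*$ there is a $W\in\cH_q$, positive at some point, with $\cL W\ge|x|^q$.

(c) Suppose $p_*<\infty$ and the closed loop is irreducible. Then the kernel of $\cL$ on $\cH_{p_*}$ is spanned by the $p_*$-th power $\phi$ of a norm. If $p_*$ is an even integer then $\phi$ is a polynomial.
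\end{lemma}

\begin{proof}
(a) Take $W=\int_0^\infty T_t|\cdot|^p\,dt$. The integral and its first two derivatives converge because $\Lambda(p)<\alpha$.

(b) Let $V_q$ be the subspace of those $x$ for which $e^{-\alpha t}\E|\Phi_tx|^q$ decays exponentially. If this quantity is merely bounded, interpolation with the second moment shows that $x\in V_p$ for $2\le p<q$. In particular $V_q$ decreases as $q$ increases.

Suppose that no $W\in\cH_q$ has $\cL W>0$ on the unit sphere. By the Hahn-Banach theorem there is a probability measure $\mu$ on the sphere that annihilates $\cL\cH_q$. Then $\int T_t|\cdot|^q\,d\mu=1$ for all $t$. Let $V$ be the span of the support of $\mu$. The map $B\mapsto(\int|Bx|^qd\mu)^{1/q}$ is a norm on linear maps $V\to\RR^n$, so $e^{-\alpha t}\E\|\Phi_t|_V\|^q$ stays between two positive constants. Hence $V\not\subset V_q$, while $V\subset V_p$ for all $p\in[2,q)$. The dimension can drop in this way at most $n$ times.

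For any other $q>p_*$ we obtain $W$ with $\cL W\ge|x|^q$. If $W\le0$ everywhere then $\int_0^\infty T_t|\cdot|^qdt\le-W$. This contradicts $e^{-\alpha t}\E\|\Phi_t\|^q\ge1$.

(c) For $\lambda>0$ put
\[
W_\lambda=\int_0^\infty e^{-\lambda t}\,T_t|\cdot|^{p_*}dt,\qquad
M_\lambda=\int_0^\infty e^{-(\alpha+\lambda)t}\,\E\|\Phi_t\|^{p_*}dt .
\]
Then $1/\lambda\le M_\lambda<\infty$ and $\cL W_\lambda=\lambda W_\lambda-|x|^{p_*}$. Also $W_\lambda(x)/M_\lambda=\int|Bx|^{p_*}d\mu_\lambda(B)$ for a probability measure $\mu_\lambda$ on the matrices of norm one. Let $\mu$ be a weak limit as $\lambda\to0$ and put $\phi(x)=\int|Bx|^{p_*}d\mu(B)$. The functions converge locally in $C^2$, so $\cL\phi=0$. By Minkowski's inequality $\phi^{1/p_*}$ is a seminorm. It is not zero, so by the maximum principle it is a norm. The formula for $\phi$ is a polynomial when $p_*$ is even. If $\psi$ is also in the kernel, apply the maximum principle to $\phi\max(\psi/\phi)-\psi$.
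\end{proof}

\section{Validity of the Power Series}

Let $B_a$ be the closed ball of radius $a$ about the origin and let $\tau$ be the first time the state reaches its boundary. A term containing $e^{-\alpha\sigma}$ is taken to be zero on $\{\sigma=\infty\}$, even when $\alpha=0$.

\begin{lemma}\label{Lnf}
Let $\Pi=\frac12x'Px+O(|x|^3)$ be a polynomial. There are $a_0\in(0,1]$ and a smooth compactly supported $\kappa(x)=Kx+O(|x|^2)$ such that $h(x,v)=H[\Pi](x,\kappa(x)+v)$ satisfies
\begin{equation}\label{hv}
c|v|^2\le h(x,v)-h(x,0)\le C|v|^2,\qquad|h_x(x,v)-h_x(x,0)|\le C|v|^2
\end{equation}
on $B_{a_0}\times\RR^m$. Suppose $W$ is $C^2$ and $|W|+|x||W_x|+|x|^2|W_{xx}|\le M|x|^p$ on $B_{a_0}$, where $p>2$. Then, with $C$ independent of $M$,
\begin{multline}\label{pert}
\big|H[\Pi+W](x,\kappa(x)+v)-h(x,v)-\cL W\big|\\
\le CM\big(|x|^{p+1}+|x|^{p-1}|v|+|x|^{p-2}|v|^2\big),
\end{multline}
and as $x\to0$,
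\begin{equation}\label{minH}
\min_uH[\Pi+W]=h(x,0)+\cL W+O(|x|^{p+1}+|x|^{2p-2}).
\end{equation}
\end{lemma}

\begin{proof}
By SARE the quadratic part of $H[\Pi]$ is $\frac12(u-Kx)'\hat R(u-Kx)$. The implicit function theorem gives a local solution $u=\kappa(x)$ of $\partial_uH[\Pi]=0$, which we cut off. Then $h_v(x,0)=0$ for small $x$, and Taylor's theorem gives \eqref{hv} for $|v|\le\delta$, for some $\delta>0$. For $|v|\ge\delta$ the upper bounds follow from the derivative bounds on the data. The lower bound follows, after decreasing $a_0$, from
\begin{equation}\label{coer}
H[\Pi]\ge l-C|x|(|x|+|u|),
\end{equation}
which holds for small $x$ because $\Pi_{xx}\ge0$ there.

At $u=\kappa(x)+v$ the coefficients $f$ and $\gamma_k$ differ from $A_0x$ and $A_kx$ by $O(|x|^2+|v|)$. This gives \eqref{pert}. Completing the square in $|v|$ gives \eqref{minH}.
\end{proof}

Since $\kappa$ is Lipschitz, we may regard $v=u-\kappa(x)$ as the control.

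We use the dynamic programming principle \cite{ET13} in the following form. For every control and every bounded stopping time $\sigma$,
\begin{equation}\label{dp0}
\pi(x)\le\E\Big[\int_0^\sigma e^{-\alpha t}l\,dt+e^{-\alpha\sigma}\pi(x(\sigma))\Big]\le J(x,u).
\end{equation}
If $\psi$ is $C^2$ and $\sigma\le\tau$, Ito's formula turns this into
\begin{equation}\label{dp}
\pi(x)-\psi(x)\le\E\Big[\int_0^\sigma e^{-\alpha t}H[\psi]\,dt+e^{-\alpha\sigma}(\pi-\psi)(x(\sigma))\Big]\le J(x,u)-\psi(x).
\end{equation}
Suppose also that $|\psi|\le C|x|^2$, that $H[\psi]\ge0$ on $B_a\times\RR^m$ and that $\psi\le\pi$ on $\partial B_a$. For a control of finite cost, $e^{-\alpha t}\E|x(t)|^2\to0$ along a sequence. Taking $\sigma=\tau\wedge t$ along this sequence gives
\begin{equation}\label{comp}
J(x,u)-\psi(x)\ge\E\Big[\int_0^\tau e^{-\alpha t}H[\psi]\,dt+e^{-\alpha\tau}(\pi-\psi)(x(\tau))\Big]\ge0 .
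\end{equation}
In particular $\psi\le\pi$ on $B_a$.

When the noise is controlled, an abrupt cutoff of $\psi$ can make $\inf_uH[\psi]=-\infty$. So we cut off slowly. Take a smooth $\zeta:\RR\to[0,1]$ with $\zeta=1$ on $(-\infty,-1]$ and $\zeta(0)=0$. For $0<\delta\le1$ put $\theta(x)=\zeta(\delta\log(|x|/a))$, so that $|x||\theta_x|+|x|^2|\theta_{xx}|\le C\delta$. If $\psi$ is $C^2$ and $O(|x|^2)$ then on $B_a\times\RR^m$
\begin{equation}\label{slow}
H[\theta\psi]\ge\theta H[\psi]+(1-\theta)\,l-C\delta(|x|^2+|u|^2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
By \eqref{minH}, adding to $\Pi$ a homogeneous polynomial $W$ of degree $d\ge3$ changes $\min_uH$ by $\cL W+O(|x|^{d+1})$. If $d<p_*$ and $\cL W=0$ then $W=T_tW\to0$. So $\cL$ is invertible in these degrees, which gives existence and uniqueness.

Now let $\Pi$ and $p$ be as in the second assertion, so that $|h(x,0)|\le C|x|^p$. Take $W$ from Lemma \ref{Lhom}(a).

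\emph{Upper bound.} The series feedback has $v=O(|x|^N)$. Along it, \eqref{hv} and \eqref{pert} give
\[
H[\Pi+MW]\le(C-M+CM|x|)\,|x|^p .
\]
So there is a ball on which $\psi=\Pi+MW\ge0$ and $H[\psi]\le0$ for all large $M$. Choose $M$ so that on its boundary $\psi$ exceeds both $\pi$ and the cost of continuing. By Ito's formula and Fatou's lemma the strategy in the theorem costs at most $\psi(x)$. In particular the cost before $\tau$ is finite, so $\E[e^{-\alpha t}|x(t)|^2;\,t<\tau]\to0$ along a sequence. The left half of \eqref{dp} then gives $\pi\le\psi$.

\emph{Lower bound at degree two.} Let $\psi_0=\frac12x'Px$ and $0<\eta<1$. By Lemma \ref{Lnf}, $H[\psi_0]\ge-C|x|^3$ near the origin. Hence on a small ball
\[
H[(1-\eta)\psi_0]=\eta l+(1-\eta)H[\psi_0]\ge\eta l/2 .
\]
By \eqref{slow}, $H[\theta(1-\eta)\psi_0]\ge0$ there if $\delta$ is small. Since $\theta$ vanishes on the boundary, \eqref{comp} gives $\pi\ge(1-\eta)\psi_0$ near the origin. As $\eta$ is arbitrary,
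\begin{equation}\label{deg2}
\pi(x)\ge\Pi(x)-o(|x|^2).
\end{equation}

\emph{Lower bound at degree $p$.} Let $\psi=\Pi-MW$ with $M=\eta a^{2-p}$, so that $M|x|^{p-2}\le\eta$ on $B_a$. By \eqref{hv}, \eqref{pert} and Young's inequality,
\[
H[\psi](x,\kappa(x)+v)\ge(c-C\eta)|v|^2+\Big(\frac M2-CMa-C\Big)|x|^p
\]
on $B_a$, with constants independent of $a$ and $\eta$. Fix $\eta$ with $C\eta<c$. For all small $a$ both coefficients are positive. By \eqref{deg2}, $\pi-\psi\ge c\eta a^2-o(a^2)>0$ on $\partial B_a$. So \eqref{comp} gives $\pi\ge\psi$ on $B_a$.
\end{proof}

The last application of \eqref{comp} gives more. For each small $a$ there is a $C$ such that every control from $x\in B_a$ with $J(x,u)\le\pi(x)+|x|^p$ satisfies
\begin{equation}\label{occ}
\E\Big[\int_0^\tau e^{-\alpha t}\big(|v|^2+|x(t)|^p\big)dt+e^{-\alpha\tau}\Big]\le C|x|^p .
\end{equation}

To prove sharpness we show that a large multiple of $\chi$ pushes the optimal cost above any given local subsolution.

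\begin{lemma}\label{Lpush}
Let $\psi=\Pi+W$ with $\Pi,W$ as in Lemma \ref{Lnf}, and suppose $\min_uH[\psi]\ge0$ near the origin. Then for all large $\xi$, $\pi_\xi\ge\psi$ near the origin.
\end{lemma}

\begin{proof}
On a small ball $B_a$ we have $H[\psi]\ge0$ and $\psi_{xx}\ge0$, so \eqref{coer} holds for $\psi$. By \eqref{slow} with $\delta$ small, $H[\theta\psi]\ge-C|x|^2$ on $B_a\times\RR^m$. For $|x|\le ae^{-1/\delta}$ we have $H[\theta\psi]=H[\psi]\ge0$, and on the remaining annulus $\chi$ has a positive minimum. So $H[\theta\psi]+\xi\chi\ge0$ for large $\xi$. Apply \eqref{comp} to the problem with Lagrangian $l+\xi\chi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Suppose $\pi_\xi-\Pi=O(|x|^p)$, with $p>p_*$, for two values $\xi_1<\xi_2$. As an infimum of nondecreasing affine functions, $\pi_\xi(x)$ is concave and nondecreasing in $\xi$. So for $\xi>\xi_2$,
\[
0\le\pi_\xi-\pi_{\xi_2}\le\frac{\xi-\xi_2}{\xi_2-\xi_1}\,(\pi_{\xi_2}-\pi_{\xi_1}),
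\]
and again $\pi_\xi-\Pi=O(|x|^p)$.

Take $W$ from Lemma \ref{Lhom}(b) with $p_*<q<\min(p,N+1)$. By \eqref{minH}, $\min_uH[\Pi+W]\ge0$ near the origin. For large $\xi$, Lemma \ref{Lpush} gives $\pi_\xi-\Pi\ge W$ there. This is a contradiction on a ray where $W>0$.

If $p_*$ is not an integer and $\pi_\xi$ is $C^{N+1}$, then by Theorem \ref{T1} its Taylor polynomial agrees with $\Pi$ through degree $N$. Hence $\pi_\xi-\Pi=O(|x|^{N+1})$, which can happen for at most one $\xi$.
\end{proof}

\section{The Frobenius Term}

In this section $p_*$ is finite, the closed loop is irreducible and $N=\lfloor p_*\rfloor$. Lemma \ref{Lhom}(c) provides $\phi$.

Suppose $p_*$ is an integer, and let $\cL$ act on the homogeneous polynomials of that degree. Its kernel consists of multiples of the even function $\phi$, so it is invertible if $p_*$ is odd. If $p_*$ is even then $\phi$ spans the kernel. It is not in the range, for $\cL W=\phi$ would give $T_tW=W+t\phi$, whereas $|T_tW|\le CT_t\phi=C\phi$. So in every case there is a polynomial $\Pi$ with
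\begin{equation}\label{res}
h(x,0)=b_0\phi(x)+O(|x|^{N+1}).
\end{equation}
In case (a) of Theorem \ref{T3} we take the given $\Pi$, and $b_0=0$. In case (b), $p_*$ is even and $b_0\ne0$.

Let $\zeta_0:\RR^n\to[0,1]$ be smooth, compactly supported and equal to one on $B_1$. Put
\[
\Delta=\pi-\zeta_0\Pi .
\]
For every $p\in(2,p_*)$, Theorem \ref{T1} gives $|\Delta|\le C|x|^p$ on all of $\RR^n$, and \eqref{occ} holds. We first need a modulus of continuity for $\Delta$ of the same small order.

\begin{lemma}\label{Lhol1}
There is a $\beta\in(0,1)$ such that, for all $x,y$,
\[
|\pi(x)-\pi(y)|\le C|x-y|^\beta(|x|+|y|)^{2-\beta}.
\]
\end{lemma}

\begin{proof}
Let $u$ be $\epsilon$-optimal at $y$, with trajectory $y(t)$, and put $\Xi(t)=\E\int_t^\infty e^{-\alpha s}l\,ds$. By \eqref{dp0}, for almost every $t$,
\[
\Xi(t)\le\epsilon+e^{-\alpha t}\E\pi(y(t))\le\epsilon-C\dot\Xi(t).
\]
So $\Xi(t)\le\epsilon+Ce^{-c_1t}|y|^2$ for some $c_1>0$. Given $T\ge0$, choose $t\in[T,T+1]$ with $e^{-\alpha t}\E|y(t)|^2\le C\,\Xi(T)$.

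Apply the same control from $x$ up to time $t$. Then $\E|x(s)-y(s)|^2\le e^{Cs}|x-y|^2$. Use \eqref{dp0} at time $t$, the bound $|l_x|\le C(|x|+|u|)$ and the Cauchy-Schwarz inequality, and let $\epsilon\to0$. For some $c_2>0$,
\[
\pi(x)\le\pi(y)+Ce^{c_2T}|x-y|(|x|+|y|)+Ce^{-c_1T}|y|^2 .
\]
Take $e^{(c_1+c_2)T}=(|x|+|y|)/|x-y|$ and $\beta=c_1/(c_1+c_2)$.
\end{proof}

It matters that the next lemma keeps this same $\beta$ for all $p$.

\begin{lemma}\label{Lhol2}
For every $p\in(2,p_*)$ there is a $C$ such that, for all $x,y$,
\begin{equation}\label{hol}
|\Delta(x)-\Delta(y)|\le C|x-y|^\beta(|x|+|y|)^{p-\beta}.
\end{equation}
\end{lemma}

\begin{proof}
By symmetry it suffices to bound $\Delta(x)-\Delta(y)$ from above. Fix a small $a\le a_0/2$. If $|x-y|>|y|$ use $|\Delta|\le C|\cdot|^p$, and if $|y|>a/2$ use Lemma \ref{Lhol1}. So assume $0<|x-y|\le|y|\le a/2$ and put $\delta=a|x-y|/|y|$.

Choose a control at $y$ whose cost is within $|x-y||y|^{p-1}$ of optimal, and write it as $\kappa(y(t))+v(t)$. From $x$ apply $\kappa(x(t))+v(t)$ with the same $v$. Put $z(t)=x(t)-y(t)$. Let $\sigma$ be the first time that
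\[
|y(t)|=a,\qquad\mbox{or}\qquad|z(t)|=\delta,\qquad\mbox{or}\qquad\int_0^t|v|^2ds=1 .
\]
Before $\sigma$ the drift and noise coefficients of $z$ differ from $A_0z$ and $A_kz$ by at most $C(a+|v|)|z|$. Take $W$ from Lemma \ref{Lhom}(a). If $a$ is small, the drift of $e^{-\alpha t}W(z)$ is at most
\[
e^{-\alpha t}\Big(-\frac12|z|^p+C|v|^2W(z)\Big).
\]
Multiply $e^{-\alpha t}W(z)$ by $\exp(-C\int_0^t|v|^2ds)$, which is bounded below up to time $\sigma$. Ito's formula and Fatou's lemma give
\begin{equation}\label{zest}
\E\Big[\int_0^\sigma e^{-\alpha t}|z|^pdt+e^{-\alpha\sigma}|z(\sigma)|^p\Big]\le C|x-y|^p .
\end{equation}
If we stop for the third reason then $e^{-\alpha\sigma}\le\int_0^\sigma e^{-\alpha t}|v|^2dt$. So \eqref{occ} and \eqref{zest} cover all three reasons, and
\[
\E e^{-\alpha\sigma}\le C|y|^p+C|x-y|^p\delta^{-p}\le C|y|^p .
\]

Before $\sigma$, \eqref{hv} and $h_x(x,0)=O(|x|^{p-1})$ give
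\[
|h(x(t),v)-h(y(t),v)|\le C\big(|z||y(t)|^{p-1}+|z|^p+\delta|v|^2\big).
\]
By \eqref{occ}, \eqref{zest} and H\"older's inequality, the expected discounted integral of the right side over $[0,\sigma)$ is at most $C|x-y||y|^{p-1}$.

Now apply \eqref{dp} with $\psi=\Pi$ at time $\sigma\wedge t$, using its left half at $x$ and its right half at $y$. On $\{\sigma\le t\}$ the two terminal values of $\Delta$ differ by at most $C\delta^\beta$, by Lemma \ref{Lhol1}. On $\{t<\sigma\}$ they differ by at most $C(|y(t)|^p+|z(t)|^p)$. The discounted expectation of this second contribution is integrable in $t$, so it tends to zero along a sequence. Therefore
\[
\Delta(x)-\Delta(y)\le C|x-y||y|^{p-1}+C\delta^\beta|y|^p\le C|x-y|^\beta|y|^{p-\beta}.
\]
\end{proof}

We can now remove the minimization, with an error of order strictly greater than $p_*$.

\begin{lemma}\label{Llin}
There is an $\epsilon>0$ such that, for all $x$ and all $t\in[0,1]$,
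\[
|\Delta(x)-T_t\Delta(x)-b_0t\phi(x)|\le C|x|^{p_*+\epsilon}.
\]
\end{lemma}

\begin{proof}
Only small $x$ need attention. Put $a=|x|^{1-\eta}$, where $\eta\in(0,1)$ and $p\in(2,p_*)$ will be chosen below. Given any control $v$, let $x(s)$ be its trajectory and $X(s)=\Phi_sx$. Let $\sigma$ be the minimum of $t$ and the first time either process has norm $a$. Put
\[
\cE=\E\int_0^\sigma|v|^2ds,\qquad\bar z=\sup_{s\le\sigma}|x(s)-X(s)|\le2a .
\]
Before $\sigma$ the difference $x(s)-X(s)$ obeys the linearized closed loop with errors $O(a^2+|v|)$ in its coefficients. The inequalities of Doob and Gronwall give $\E\bar z^2\le C(a^4+\cE)$. If $\sigma<t$ then $\bar z\ge a/2$ or $\sup_{s\le1}\|\Phi_s\|\ge|x|^{-\eta}/2$. This supremum has all moments, so
\[
\Pr(\sigma<t)\le C(a^2+a^{-2}\cE).
\]

Consider
\[
I=\E\Big[b_0\int_0^\sigma e^{-\alpha s}\phi(x(s))\,ds+e^{-\alpha\sigma}\Delta(x(\sigma))\Big].
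\]
By \eqref{hol}, replacing $x(\cdot)$ by $X(\cdot)$ changes $I$ by at most $Ca^{p-\beta}\E\bar z^\beta$. By the strong Markov property, then replacing $\sigma$ by $t$ changes it by at most $Ca^p\Pr(\sigma<t)$. The result of the two replacements is $I_0=b_0t\phi(x)+T_t\Delta(x)$. Hence
\[
|I-I_0|\le C\big(a^{p+\beta}+a^{p-\beta}\cE^{\beta/2}+a^{p-2}\cE\big).
\]
Let $c$ be the constant in \eqref{hv}. By Young's inequality, for small $x$,
\[
|I-I_0|\le ce^{-\alpha}\cE+Ca^q,\qquad q=\min\Big(p+\beta,\ p+\frac{\beta(p-2)}{2-\beta},\ N+1\Big).
\]
Choose $p$ so close to $p_*$ that $q>p_*$. Then choose $\eta$ so small that $\epsilon=(1-\eta)q-p_*$ is positive.

By \eqref{res}, the middle member of \eqref{dp} for $\psi=\Pi$ equals
\[
I+\E\int_0^\sigma e^{-\alpha s}\big(h(x(s),v)-h(x(s),0)\big)ds+O(a^{N+1}).
\]
By \eqref{hv} this is at least $I_0-Ca^q$ for every $v$. For $v=0$ it is at most $I_0+Ca^q$. The two halves of \eqref{dp} give $|\Delta(x)-I_0|\le Ca^q$.
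\end{proof}

The last ingredient is a renewal theorem of the kind proved in \cite{Ke73,GL16}. Our hypotheses are different, so we give a proof. It follows the maximum principle argument familiar from Feller \cite{Fe71}.

\begin{lemma}\label{Lren}
Suppose $Z(0)=0$ and $Z$ satisfies \eqref{hol} in place of $\Delta$ for every $p\in(2,p_*)$. Suppose that for some $\epsilon>0$, $Z-T_tZ=O(|x|^{p_*+\epsilon})$ as $x\to0$, uniformly in $t\in[0,1]$. Then $Z/\phi$ has a finite limit at the origin.
\end{lemma}

\begin{proof}
Decrease $\epsilon$ so that $p=p_*-\epsilon/3>2$. Since $|Z|\le C|x|^p$, the bound on $Z-T_tZ$ holds for all $x$. Put $\omega(a)=\min(a^{p_*+\epsilon/3},a^{p_*-\epsilon/3})$. We first show that
\begin{equation}\label{green}
\sum_{j=0}^\infty e^{-\alpha j}\,\E\,\omega(|\Phi_jx|)\le C|x|^{p_*}.
\end{equation}
The function $W$ of Lemma \ref{Lhom}(a) satisfies $T_1W\le(1-c)W$. So $U=\min(\phi,W)$ has $U-T_1U\ge0$ everywhere, and $U-T_1U\ge1$ outside some ball. Summing $T_j(U-T_1U)$ over $j$ and rescaling gives
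\[
\sum_je^{-\alpha j}\Pr(|\Phi_jx|\ge a)\le C(|x|/a)^{p_*}
\]
for all $a>0$. This implies \eqref{green}, because $\sum_{k\in\mathbb Z}\omega(2^{k+1})2^{-kp_*}$ is finite.

Let $Y=Z-T_1Z$. It satisfies both \eqref{hol} and $|Y|\le C|x|^{p_*+\epsilon}$. With $a=|x|+|y|$, take the geometric mean of these two bounds if $a\le1$ and the first alone if $a\ge1$. We get
\[
|Y(x)-Y(y)|\le C(|x-y|/a)^{\beta/2}\,\omega(a).
\]
The right side increases with $a$. Since $T_jZ\to0$, we have $Z=\sum_jT_jY$, and so
\begin{align*}
|Z(x)-Z(y)|&\le C(|x-y|/a)^{\beta/2}\sum_je^{-\alpha j}\,\E\,\omega(a\|\Phi_j\|)\\
&\le C(|x-y|/a)^{\beta/2}\,a^{p_*}.
\end{align*}
The last step uses \eqref{green} and $\|\Phi_j\|\le\sqrt n\max_i|\Phi_je_i|$, where the $e_i$ are the coordinate vectors. Thus the functions $Z_\lambda(x)=\lambda^{-p_*}Z(\lambda x)$ are bounded by $C|x|^{p_*}$ and are locally equicontinuous.

Let $b=\limsup_{x\to0}Z/\phi$, attained along $x_i\to0$, and put $\lambda_i=|x_i|$. After passing to a subsequence, $x_i/\lambda_i\to\bar x$ and $Z_{\lambda_i}\to Z_0$ locally uniformly. Then $Z_0\le b\phi$, with equality at $\bar x$. By dominated convergence $T_tZ_0=Z_0$ for $t\le1$, and hence for all $t$. The maximum principle gives $Z_0=b\phi$.

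It remains to pass from the scales $\lambda_i$ to all smaller scales. Put $\Psi_i=|Z_{\lambda_i}-b\phi|$. Then
\[
\Psi_i\le T_1\Psi_i+C\lambda_i^\epsilon|x|^{p_*+\epsilon},\qquad
\eta_i=\sup_{|x|\ge1}\frac{\Psi_i(x)}{|x|^{p_*+\epsilon}}\to0 .
\]
Let $\Psi_i^0$ equal $\Psi_i$ on $B_1$ and zero elsewhere. It follows that, for all $x$,
\[
\Psi_i^0\le T_1\Psi_i^0+C(\eta_i+\lambda_i^\epsilon)\,\omega(|x|).
\]
We iterate this inequality. Since $\Psi_i^0\le C|x|^p$, we have $T_j\Psi_i^0\to0$ as $j\to\infty$, and \eqref{green} gives $\Psi_i^0\le C(\eta_i+\lambda_i^\epsilon)|x|^{p_*}$. That is, $|Z/\phi-b|\le C(\eta_i+\lambda_i^\epsilon)$ for $0<|x|\le\lambda_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(a) Here $b_0=0$. Lemmas \ref{Lhol2}, \ref{Llin} and \ref{Lren}, applied with the Lagrangian $l+\xi\chi$, give the expansion. As a limit of concave nondecreasing functions of $\xi$, $b$ is concave and nondecreasing.

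Take $W$ from Lemma \ref{Lhom}(b) with $p_*<q<\min(N+1,2p_*-2)$. For any $M$, \eqref{minH} with $p=p_*$ shows that $\min_uH[\Pi+M\phi+W]\ge0$ near the origin. By Lemma \ref{Lpush}, $b(\xi)\ge M$ for large $\xi$. A concave, nondecreasing, unbounded function on $[0,\infty)$ is strictly increasing.

(b) Put $U=\int_0^\infty T_t(\zeta_0\phi)\,dt$. For every $p\in(2,p_*)$ the gradient of $\zeta_0\phi$ is bounded by $C|x|^{p-1}$. So is that of $U$, and hence $U$ satisfies \eqref{hol}. For $t\le1$,
\[
U-T_tU=\int_0^tT_s(\zeta_0\phi)\,ds=t\phi+O(|x|^{p_*+1}).
\]
Lemma \ref{Lren} applies to $\Delta-b_0U$ and shows that $\Delta=b_0U+O(|x|^{p_*})$. It also applies to $U(x)-2^{-p_*}U(2x)$ and shows that $(U/\phi)(x)-(U/\phi)(2x)$ tends to a limit $b_1$. Telescoping,
\[
U(x)=(b_1+o(1))\,\phi(x)\log_2(1/|x|).
\]

It remains to see that $b_1>0$. Let $\psi$ be $\phi\log(1/|x|)$ times a smooth cutoff that is supported in $B_1$ and equals one near the origin. Since $\cL\phi=0$, we have $|\cL\psi|\le C\zeta_0\phi$. Since $T_t\psi\to0$, we get $\psi=-\int_0^\infty T_t\cL\psi\,dt\le CU$, so $b_1>0$. This proves (b) with $b=b_0b_1/\log2$. The terms of $\Pi$ of degree $p_*$ and higher are absorbed in the error.
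\end{proof}

\section{Pendulum Example}

We return to the orbiting pendulum of \cite{Kr18},
\begin{align*}
dx_1&=x_2\,dt,\\
dx_2&=\big(g\sin x_1-\Gamma(x_2)+u\big)dt+0.01\big(g\sin x_1\,dw_1-\Gamma(x_2)\,dw_2+u\,dw_3\big),
\end{align*}
with $g=8.7$, damping $\Gamma=0.1x_2+0.05x_2^3$, $l=\frac12(|x|^2+u^2)$ and $\alpha=0$. To meet our derivative bounds we multiply the cubic term by a smooth cutoff with values in $[0,1]$, equal to one for $x_2^2\le1$ and to zero for $x_2^2\ge2$. This changes none of the Taylor coefficients.

We use the numerical solution of SARE reported in \cite{Kr18}, for which $K\approx-[\,17.46\ \ 5.894\,]$ and $P_{22}<6$. Put $q(x)=|x|^2+(Kx)^2$, so that $\cL(x'Px)=-q$.

The feedback $u=Kx-g(\sin x_1-x_1)+\Gamma(x_2)-0.1x_2$ makes the drift equal to $A_0x$, and it satisfies $g^2\sin^2x_1+\Gamma^2+u^2\le1000\,q$. Under it the drift of $x'Px$ is at most $-0.4\,q$. Hence $\pi\le C|x|^2$ and the standing assumptions hold.

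In \eqref{bil} the first equation is $\dot x_1=x_2$, and $\dot x_2$ can be assigned freely whenever $x\ne0$. Any two nonzero states are joined by a curve $(x_1,\dot x_1)$ in which $x_1(t)$ has only simple zeros. So the closed loop is irreducible.

To locate $p_*$, note that
\[
x_1^2\le\frac{1+K_2^2}{1+K_1^2+K_2^2}\,q\le0.11\,q,
\]
and therefore
\[
\sum_{k=1}^3x'A_k'PA_kx=10^{-4}P_{22}\big(g^2x_1^2+0.01x_2^2+(Kx)^2\big)\le0.0056\,q .
\]
By the Cauchy-Schwarz inequality,
\[
\cL(x'Px)^{p/2}\le\frac p2\,(x'Px)^{p/2-1}\,q\,\big(0.0056(p-2)-1\big),
\]
which is negative at $p=180$. In the other direction \eqref{det} gives $\Lambda(p)\ge-3p+0.00043p^2$. Thus
\[
180<p_*<7000 .
\]

For the pendulum with this cutoff, the series that Krener computed to degree six is therefore the true Taylor expansion of the optimal cost, and it remains so at least through degree $180$. Still, noise of one percent is enough to make $p_*$ finite, and Theorem \ref{T3} describes the optimal cost at that degree.

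\end{document}
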